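# Approximating Natural Extensions under Epistemic Independence of Events through Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the natural extension of linear probabilistic assessments under arbitrary judgements of epistemic irrelevance or independence among events. Atomic events are listed explicitly, and conditioning events have positive lower probability. We seek a polytope that contains the natural extension and is contained in the extension obtained by relaxing assessments by an odds factor $1+\delta$ and judgements by $\varepsilon$. With time measured in $1/\delta$ and $\log(1/\varepsilon)$, this problem is polynomially equivalent to approximating the values of Shapley's stochastic games. By a recent algorithm of Asadi for such games, it is therefore solvable in polynomial time. For judgements of irrelevance to binary variables, with all atomic events of positive lower probability, $\varepsilon$ can be taken to be zero. The analogous problem for strong independence is NP-hard for constant tolerances, and Walley's iterative algorithm may need exponentially many iterations.

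*Key words:* Sets of probability measures, epistemic independence, natural extension, stochastic games, computational complexity

## 1 Introduction

An event $A$ is *epistemically irrelevant* to an event $B$ if learning whether $A$ occurred leaves the lower and upper probabilities of $B$ as they were [18]. Someone who combines such judgements with numerical assessments is committed to their *natural extension*, the largest set of measures that complies with all of them. De Campos and Cozman [8] showed that its upper expectations are values of multilinear programs, and they described an iterative algorithm due to Walley. They left open the complexity of the problem, the design of approximations, and the guarantees that Walley's algorithm can offer. Much has been learned about judgements that follow a graph or a product structure [6,7,9,10,14]. For arbitrary judgements we know of no published method that improves on the two in [8].

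We show that, once a small tolerance is granted, the problem for events is equivalent to solving stochastic games. We assume that atomic events are listed explicitly and that conditioning events have positive lower probability. The results are as follows.

- Polynomially many linear programs and stochastic games yield a polytope that lies between the natural extension and a relaxed extension, in which assessments are widened by an odds factor $1+\delta$ and judgements hold within $\varepsilon$. With Asadi's algorithm for games [2], the total time is polynomial in the input, in $1/\delta$ and in $\log(1/\varepsilon)$ (Theorem 9).
- If every judgement states irrelevance to a binary variable, and all atomic events have positive lower probability, the judgements need not be relaxed at all (Theorem 11).
- Conversely, stochastic games reduce to the problem for events (Theorem 13). Under strong independence the analogous problem is NP-hard for constant tolerances (Proposition 14).

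In this setting, then, epistemic independence is the easier of the two concepts unless P = NP. The guarantee bounds a perturbation of the input. It does not by itself bound the numerical error of an upper probability, which can jump when assessments move. Corollary 12 bounds that error for most widenings in the binary case.

Walley's algorithm is a form of iterated bound tightening. Such iterations can be slow, and their limits can be NP-hard to compute [3,5,11]. We get around this by a symmetry: multiplying a measure by a constant on $B$ preserves the independence of $A$ and $B$, and multiplies no other odds by more than that constant. The symmetry is related to the known invariance of density ratio classes [19]. It lets us trade the true constraints, locally, for constraints that depend only on *differences* of log-odds bounds. The connection between translation-invariant monotone constraints and games is familiar from tropical convexity [1,4].

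Section 2 gives definitions and background. Section 3 presents the algorithm for events, and Section 4 obtains exact judgements for binary variables. Section 5 contains the converse reduction and the comparison with strong independence. Section 6 closes the paper, and Appendix A analyses Walley's algorithm.

## 2 Credal sets, tolerances and games

Let $\Omega$ be an explicitly listed set of $N$ atomic events. (If events are given by formulas, consistency is NP-hard even with no judgements [12].) For $p\in\mathbb R^\Omega$ we write $p(S)=\sum_{\omega\in S}p(\omega)$, and we denote intersection by juxtaposition. *Assessments* are finitely many constraints $E_P[f_i]\ge0$ with rational $f_i$. For instance, $P(F|G)\ge\alpha$ corresponds to $f=G(F-\alpha)$, with events read as indicators. The assessments define a polytope $K_0$ of probability measures, assumed nonempty. Lower and upper probabilities with respect to a set of measures are infima and suprema over that set.

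**Definition 1** *A set of measures satisfies the judgement $EIR(A,B|C)$ when $\overline P(B|AC)=\overline P(B|A^cC)=\overline P(B|C)$ and the same equalities hold for lower probabilities. Epistemic independence of $A$ and $B$ given $C$ is the conjunction of $EIR(A,B|C)$ and $EIR(B,A|C)$.*

An *instance* consists of assessments and of judgements $EIR(A_j,B_j|C_j)$, for $j=1,\dots,r$. To deal only with upper probabilities, put $(A_{r+j},B_{r+j},C_{r+j})=(A_j,B_j^c,C_j)$ and $J=\{1,\dots,2r\}$. For $j\in J$ and $a\in\{1,2\}$ define
$$H_j^1=A_jC_j,\qquad H_j^2=A_j^cC_j,\qquad U_j^a=B_jH_j^a,\qquad V_j^a=B_j^cH_j^a .$$
The judgements say that, for each $j\in J$, the three numbers
$$\overline P(B_j|H_j^1),\qquad \overline P(B_j|H_j^2),\qquad \overline P(B_j|C_j)\tag{1}$$
coincide. **We assume throughout that every $H_j^a$ has positive lower probability with respect to $K_0$.** The least of these lower probabilities is denoted by $\eta$. It is found by linear programming and has polynomial bit length. Note that $P(B_j|C_j)$ is an average, with positive weights, of $P(B_j|H_j^1)$ and $P(B_j|H_j^2)$.

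**Example 2** Take $\Omega=\{a,a',b,c\}$. Linear assessments can state that the masses of these atoms are proportional to $x,\ x,\ 1,\ 3x-2$, for some $x\in[1,\alpha]$. Add $EIR(A,B|\Omega)$ with $A=\{a,b\}$ and $B=\{a,c\}$. Both $P(B|A)=x/(1+x)$ and $P(B|A^c)=(3x-2)/(4x-2)$ increase with $x$, and
$$P(B|A^c)-P(B|A)=\frac{(x-1)(2-x)}{(1+x)(4x-2)} .\tag{2}$$
If $\alpha=2$, then $K_0$ satisfies the judgement and $\overline P(B)=2/3$. Now let $1\le\alpha<2$. In a closed set that satisfies the judgement, a measure maximizing $P(B)$ must have $P(B|A)=P(B|A^c)$. Hence $x=1$ and $\overline P(B)=1/2$.

Thus an arbitrarily small change in an assessment can move an inference by a fixed amount. This suggests placing the tolerance on the input. For $\lambda\ge1$ and a set of measures $K$, let
$$K^\lambda=\{\,p/p(\Omega):\ P\le p\le\lambda P\text{ for some }P\in K\,\}.$$
This is the union of the constant odds-ratio models [18] around the members of $K$. Passing from $P$ to $p$ changes conditional odds by a factor of at most $\lambda$, and therefore conditional probabilities by at most $(\lambda-1)/4$. Also, $(K^\lambda)^{\lambda'}=K^{\lambda\lambda'}$, and $K_0^\lambda$ is a polytope. To *tilt* a vector by $\lambda$ on $B$ is to multiply its coordinates in $B$ by $\lambda$.

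**Definition 3** *For $\delta,\varepsilon\ge0$, a $(\delta,\varepsilon)$-model is a nonempty closed set $K\subseteq K_0^{1+\delta}$ such that, for each $j\in J$, the numbers (1) are within $\varepsilon$ of each other. The union of all $(\delta,\varepsilon)$-models is denoted by $K_{\delta,\varepsilon}$.*

The upper probabilities of a union are the suprema of those of its parts, and they are unchanged by taking the closed convex hull. So $K_{\delta,\varepsilon}$ is either empty or the largest $(\delta,\varepsilon)$-model, and it is convex. The set $K_{0,0}$ is the natural extension. It is empty when the instance is inconsistent.

**Definition 4** *The problem EXTENSION is: given an instance and rationals $\delta,\varepsilon\in(0,1]$, find linear inequalities that define a possibly empty set of measures $K$ with*
$$K_{0,0}\subseteq K\subseteq K_{\delta,\varepsilon}.$$
*The size $L$ of the input is its bit length plus $1/\delta$.*

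Given such a $K$, linear programming yields, for any function, a number between its upper expectations under $K_{0,0}$ and under $K_{\delta,\varepsilon}$. The same holds for lower expectations, and conditionally on any event of positive lower probability under $K_0$.

We now recall stochastic games [16]. The value of a matrix is $\operatorname{val}(m_{ik})=\max_w\min_k\sum_iw_im_{ik}$, where $w$ ranges over probability vectors. A *Shapley game* has finitely many states $s$, each with finitely many rows $i$ and columns $k$. It has rational rewards $\phi_{sik}$ and transition probabilities $\pi_{sikt}\ge0$, with stopping probabilities $\sigma_{sik}=1-\sum_t\pi_{sikt}>0$. Its *value* $v$ is the unique fixed point of
$$\Psi_s(x)=\operatorname{val}\Big(\phi_{sik}+\sum_t\pi_{sikt}x_t\Big).$$
The map $\Psi$ is a monotone contraction, so $x\le\Psi(x)$ implies $x\le v$. The problem SHAPLEY is to approximate $v$ within a given error, with all numbers, including the error, written in binary. It reduces to a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$ [11] and has a quasipolynomial algorithm [17]. We use the following recent result as a black box.

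**Theorem 5 (Asadi [2])** *SHAPLEY can be solved in deterministic polynomial time.*

Our reductions do not depend on Theorem 5. It is used only to turn them into polynomial time bounds.

We also need Hoffman's bound [13], [15, Chapter 10]. Suppose a system $\mathbf Ax\le\mathbf b$ with rational $\mathbf A$ is solvable, and $x$ violates each inequality by at most $e$. Then some solution is within $\ell_1$-distance $2^{\operatorname{poly}}e$ of $x$, where the polynomial is in the bit length of $\mathbf A$ alone.

## 3 Epistemic independence for events

The algorithm maintains upper bounds on odds. For $Y\in[0,\infty]^J$, let
$$K(Y)=\{P\in K_0:\ P(U_j^a)\le Y_jP(V_j^a)\text{ for }a=1,2\text{ and all }j\text{ with }Y_j<\infty\}.$$
When $K_{0,0}\ne\emptyset$, let $\mu_j$ be the common value of (1) on $K_{0,0}$, and let $Y_j^*=\mu_j/(1-\mu_j)\in[0,\infty]$. Clearly $K_{0,0}\subseteq K(Y)$ whenever $Y\ge Y^*$. As in [8], we work with measures that attain the bounds.

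**Lemma 6** *If $K_{0,0}\neq\emptyset$, then for each $j\in J$ some $P_j\in K_{0,0}$ has $P_j(B_j|H_j^1)=P_j(B_j|H_j^2)=\mu_j$.*

**PROOF.** Take $P_j$ with $P_j(B_j|C_j)=\mu_j$. This is an average, with positive weights, of two numbers that are at most $\mu_j$. □

Put
$$\theta=\delta/8,\qquad\lambda=1+2\theta\ge e^\theta,\qquad M=4/\varepsilon .$$
Let $m^*=O(\delta^{-1}\log M)$ be the least integer with $M(1+\theta/2)^{-m^*}\le1/M$. We only use vectors $Y$ whose finite coordinates have the form $M(1+\theta/2)^{-m}$ with $0\le m\le m^*$. These have bit length polynomial in $L$. Call $j$ *large* if $Y_j=\infty$, *small* if $Y_j\le1/M$, and *active* otherwise.

The idea is as follows. Suppose the true bounds are $Y_ke^{x_k}$, with $x_k\in[-\theta,0]$. Tilt $P_j$ by $e^{-x_j}$ on $B_j$. The result has odds exactly $Y_j$ for index $j$, and odds at most $Y_ke^{x_k-x_j}$ for index $k$. The unknown $x$ has left the equalities and appears in the inequalities only through differences. We turn these conditions into a game.

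The exponential must first be made linear in a monotone way. Let $T\ge1$ be an integer, to be fixed in Lemma 8, and let $\beta=2^{-T}$ and $e_T(t)=\sum_{n=0}^Tt^n/n!$. For $0\le t\le1/4$ we have $(1-\beta/4)e^t\le e_T(t)\le e^t$. Compute a rational $c$ between $(1+\beta/2)e^{-\theta}$ and $(1+\beta)e^{-\theta}$. Then
$$e^d\le c\,e_T(\theta+d)\le(1+\beta)e^d\qquad\text{for }|d|\le\theta.\tag{3}$$

The *states* of the game are the active and the small indices. Fix an active $j$ and a vector $x$ indexed by states. Take nonnegative unknowns $w=(\bar p,p,\tau)$, where $\bar p,p\in\mathbb R^\Omega$ and there is one $\tau_{k,a,n}$ for each state $k$, each $a\in\{1,2\}$ and each $n\in\{0,\dots,T\}$. Impose, for all $i$ and $a$,
$$\sum_\omega f_i(\omega)\bar p(\omega)\ge0,\qquad\bar p\le p\le\lambda\bar p,\qquad p(U_j^a)=Y_j\,p(V_j^a),\tag{4}$$
and, for all states $k$, all $a$ and $1\le n\le T$,
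$$\tau_{k,a,0}\le p(V_k^a),\qquad n\,\tau_{k,a,n}\le(\theta+x_k-x_j)\,\tau_{k,a,n-1},\qquad p(U_k^a)\le c\,Y_k\sum_{l=0}^T\tau_{k,a,l}.\tag{5}$$
Split each equality into two inequalities, and write the system as $w^{\top}R_j(x)\ge0$. The matrix $R_j(x)$ has a row for each unknown and a column for each inequality. Define
$$\Psi_j(x)=\max\big\{-\theta,\ \min\{0,\ (1-\beta)(x_j+\operatorname{val}R_j(x))\}\big\}\tag{6}$$
for active $j$, and $\Psi_j(x)=0$ for small $j$.

This is the operator of a Shapley game. Each entry of $R_j(x)$ is either a constant or $\theta+x_k-x_j$. After adding $x_j$ and multiplying by $1-\beta$, each entry is a constant plus $1-\beta$ times one coordinate of $x$. The minimum in (6) is obtained by appending a column with constant entries $0$, and then the maximum by appending a row with constant entries $-\theta$. Call this game $\Gamma(Y)$. Its value $v$ satisfies $-\theta\le v\le0$.

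The first lemma shows that $v$ gives valid improvements of the bounds.

**Lemma 7** *If $K_{0,0}\ne\emptyset$ and $Y^*\le Y$, then $Y_j^*\le Y_je^{v_j}$ for every state $j$.*

**PROOF.** Put $x_j=\max\{-\theta,\ln(Y_j^*/Y_j)\}$ for active $j$, and $x_j=0$ for small $j$. Then $-\theta\le x\le0$, and $Y_k^*\le Y_ke^{x_k}$ for every state $k$. It suffices to prove $x\le\Psi(x)$. Only active $j$ with $x_j>-\theta$ need an argument.

For such $j$, let $\bar p=P_j$ from Lemma 6, and let $p$ be $P_j$ tilted by $e^{-x_j}\in[1,\lambda]$ on $B_j$. As $Y_j^*e^{-x_j}=Y_j$, constraints (4) hold. Put
$$\tau_{k,a,n}=p(V_k^a)\,(\theta+x_k-x_j)^n/n!\ \ge0 .$$
The first two constraints in (5) hold with equality. The third follows from (3) and
$$p(U_k^a)\le e^{-x_j}P_j(U_k^a)\le e^{-x_j}Y_k^*P_j(V_k^a)\le Y_ke^{x_k-x_j}p(V_k^a).$$
Normalizing $w$ gives $\operatorname{val}R_j(x)\ge0$. Hence $\Psi_j(x)\ge(1-\beta)x_j\ge x_j$. □

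The second lemma shows that, if no state is driven down to $-\theta$, a model exists.

**Lemma 8** *The integer $T$ can be chosen polynomial in $L$ so that the following holds. Suppose that $v_j>-\theta$ for every active $j$, and that for every large $j$ some $P\in K(Y)$ satisfies*
$$P(U_j^a)\ge M\,P(V_j^a)\qquad(a=1,2).\tag{7}$$
*Then $K(Y)\subseteq K_{\delta,\varepsilon}$.*

**PROOF.** We may assume $K(Y)\ne\emptyset$. Write $O^*(\beta)$ for a quantity bounded by $2^{\operatorname{poly}(L)}T\beta$.

Fix an active $j$. As $v_j>-\theta$, Expression (6) gives $v_j\le(1-\beta)(v_j+\operatorname{val}R_j(v))$. Therefore
$$\operatorname{val}R_j(v)\ge\beta v_j/(1-\beta)\ge-\beta .$$
So some probability vector $w=(\bar p,p,\tau)$ violates each inequality in (4) and (5), at $x=v$, by at most $\beta$. For a state $k$ put $t=\theta+v_k-v_j\in[0,1/4]$. Induction on $n$ gives
$$\tau_{k,a,n}\le p(V_k^a)\,t^n/n!+2\beta .$$
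Together with (3) and (5), this yields
$$p(U_k^a)\le Y_ke^{v_k-v_j}p(V_k^a)+O^*(\beta).\tag{8}$$
It also yields $\sum_n\tau_{k,a,n}\le2p(\Omega)+O^*(\beta)$. Moreover $p(\Omega)\le2\bar p(\Omega)+N\beta$, and there are at most $4r$ pairs $(k,a)$. As the coordinates of $w$ add up to one,
$$1\le(3+16r)\,\bar p(\Omega)+O^*(\beta).\tag{9}$$

System (4), with nonnegativity, has polynomial bit length, involves neither $T$ nor $v$, and has the solution $0$. By Hoffman's bound, it has an exact solution within $O^*(\beta)$ of $(\bar p,p)$. For $T$ polynomially large, (9) shows that the first component of this solution has total mass at least $1/(40r)$. Divide by that mass. We obtain $\bar p_j\in K_0$ and $p_j$ that satisfy (4) exactly, and (8) with an error that is still $O^*(\beta)$. Choose $T$, polynomial in $L$, so that this error is at most $\varepsilon\eta/4$.

For each state $k$ put $Z_k=Y_ke^{\theta+v_k}\ge Y_k$ and $m_k=Z_k/(1+Z_k)$. Let $q_j$ be $p_j$ tilted by $e^{\theta+v_j}\in[1,\lambda]$ on $B_j$, and let $Q_j$ be its normalization. As $\bar p_j\le q_j\le\lambda^2\bar p_j$ and $\lambda^2\le1+\delta$, we have $Q_j\in K_0^{1+\delta}$. Furthermore,
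$$q_j(U_j^a)=Z_j\,q_j(V_j^a),\qquad q_j(U_k^a)\le Z_k\,q_j(V_k^a)+\varepsilon\eta/2,\qquad q_j(H_k^a)\ge\eta .$$
Hence $Q_j(B_j|H_j^a)=m_j$, and $Q_j(B_k|H_k^a)\le m_k+\varepsilon/2$ for every state $k$.

Consider the set $K(Y)\cup\{Q_j:j\text{ active}\}$ and its three numbers (1) for an index $k$.

- If $k$ is active, they lie in $[m_k,\,m_k+\varepsilon/2]$. The lower bound is due to $Q_k$.
- If $k$ is small, they lie in $[0,\varepsilon]$, because $m_k\le2/M=\varepsilon/2$.
- If $k$ is large, they lie in $[1-\varepsilon/4,\,1]$, by (7).

So this set is a $(\delta,\varepsilon)$-model. □

The two lemmas lead to the procedure in Figure 1.

> **GameExtension**
>
> 1. Set $Y_j=\infty$ for all $j\in J$.
> 2. While there is a large $j$ for which no $P\in K(Y)$ satisfies (7), set $Y_j=M$.
> 3. Compute $\tilde v$ within $\theta/8$ of the value of $\Gamma(Y)$.
> 4. If some active $j$ has $\tilde v_j\le-3\theta/4$, divide $Y_j$ by $1+\theta/2$ and go to Step 2. Otherwise return $K(Y)$.

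Fig. 1. The procedure GameExtension.

**Theorem 9** *Suppose atomic events are listed explicitly and each $H_j^a$ has positive lower probability under $K_0$. Then GameExtension solves EXTENSION in time polynomial in $L$, with $O(r\delta^{-1}\log(4/\varepsilon))$ calls to SHAPLEY on games of polynomial size with at most $2r$ states. Its output consists of the original assessments and at most $4r$ further inequalities. By Theorem 5, EXTENSION is solvable in deterministic polynomial time.*

**PROOF.** Each coordinate is changed at most once in Step 2 and at most $m^*$ times in Step 4. The tests in Step 2 are linear programs. This gives the bounds on time and calls.

Suppose $K_{0,0}\ne\emptyset$. We show that $Y^*\le Y$ throughout. In Step 2, the measure $P_j$ of Lemma 6 lies in $K(Y)$, and it would satisfy (7) if $Y_j^*\ge M$. So $Y_j$ is set to $M$ only when $Y_j^*<M$. In Step 4 we have $v_j\le-\theta/2$, and Lemma 7 gives $Y_j^*\le Y_je^{-\theta/2}\le Y_j/(1+\theta/2)$. Thus the output contains $K_{0,0}$, as it trivially does when $K_{0,0}=\emptyset$.

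On termination, every large index passes the test (7), and every active index has $v_j>-7\theta/8$. Lemma 8 gives $K(Y)\subseteq K_{\delta,\varepsilon}$. □

Even without Theorem 5, the result of [11] implies that EXTENSION is not NP-hard unless NP = coNP.

## 4 Epistemic independence for binary variables: exact judgements

A judgement of irrelevance is a qualitative statement, and one may not wish to relax it at all. Call an instance *binary* if:

- $\Omega$ is the set of all joint values of some categorical variables;
- each $B_j$ has the form $\{X=x\}$, where $X$ is a binary variable on which $A_j$ and $C_j$ do not depend;
- every atomic event has positive lower probability with respect to $K_0$.

This covers any collection of judgements that variables $\mathbf W$ are irrelevant to a binary variable $X$ given further variables $\mathbf Z$. By the argument of Lemma 6, such a judgement amounts to $EIR(\{\mathbf W=\mathbf w\},\{X=x\}|\{\mathbf Z=\mathbf z\})$ for all $\mathbf w$ and $\mathbf z$. In particular, it covers conditional epistemic independence between pairs of binary variables. The judgements need not follow a graph, and the assessments may involve all variables at once.

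We show that a sufficiently accurate model of a binary instance can be enlarged to an exact one. We need a fact about averages.

**Lemma 10** *Consider finitely many inequalities on $\mathbb R^n$ of the form $z_j\le\pi\cdot z$, where each $\pi$ is a probability vector whose nonzero entries are at least $\kappa\in(0,1]$. If $y$ violates each of them by at most $e$, then some solution $z$ has $y-ne\kappa^{-n}\le z\le y$.*

**PROOF.** Constant vectors are solutions, and the supremum of the solutions below $y$ is a solution. Call it $z$. Put $d=y-z$ and $m=\max_jd_j$.

Let $S$ be a proper subset of the indices that contains every $j$ with $d_j=0$. Then some inequality $z_j\le\pi\cdot z$ with $j\notin S$ is tight and has $\pi_k>0$ for some $k\in S$. Otherwise we could add a small constant to all coordinates outside $S$, against the maximality of $z$. For this inequality $d_j\le\pi\cdot d+e$, so
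$$m-d_j\ge\kappa(m-d_k)-e .$$
Start from $S=\{j:d_j=0\}$ and add one such index at a time. We obtain $m-d_j\ge\kappa^nm-ne$ for every $j$. Now take $j$ with $d_j=m$. □

**Theorem 11** *For a binary instance and a rational $\delta\in(0,1]$, one can compute in polynomial time a rational $\varepsilon>0$ with $K_{\delta/4,\varepsilon}\subseteq K_{\delta,0}$. Hence, by Theorems 5 and 9, a polytope $K$ with*
$$K_{0,0}\subseteq K\subseteq K_{\delta,0}$$
*can be computed in time polynomial in the bit length of the input and in $1/\delta$.*

**PROOF.** Put $\delta_1=\delta/4$ and $\lambda=1+\delta_1$. Let $K'=K_{\delta_1,\varepsilon}$, which we may assume nonempty. Let $\rho$ be half the least lower probability of an atom under $K_0$, so that $P(\omega)\ge\rho$ on $K'$. All the sets $U_j^a$ and $V_j^a$ are nonempty.

Let $Y_j$ be the maximum of $P(U_j^a)/P(V_j^a)$ over $P\in K'$ and $a$. Then $Y_j\ge\rho$ and $1+Y_j\le1/\rho$. Let $P_j\in K'$ maximize $P(B_j|C_j)$. The two numbers $\frac{Y_j}{1+Y_j}P_j(H_j^a)-P_j(U_j^a)$ are nonnegative and add up to at most $\varepsilon$. Therefore
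$$P_j(U_j^a)\ge Y_jP_j(V_j^a)-\varepsilon/\rho .\tag{10}$$

Write $k\sim j$ when $B_k=B_j$. We first repair the constraints between such indices, and then tilt to gain slack in all others.

For $z\in\mathbb R^J$ and each $j$, consider the following system in an unknown $t\in\mathbb R^{B_j}$:
$$t(U_k^a)\le z_kP_j(V_k^a)\quad(k\sim j,\ a=1,2),\qquad t(U_j^a)\ge z_jP_j(V_j^a)\quad(a=1,2).\tag{11}$$
By Farkas' lemma, it is solvable if and only if
$$z_j\sum_a\nu'_aP_j(V_j^a)\le\sum_{k\sim j,\,a}\nu_{k,a}\,z_kP_j(V_k^a)\tag{12}$$
for all nonnegative $(\nu,\nu')$ such that $\sum\nu_{k,a}U_k^a=\sum\nu'_aU_j^a$, with events read as indicators. By Cramer's rule, this cone is generated by finitely many nonzero integer vectors with entries at most $N!$.

Flipping the variable that defines $B_j$ exchanges $U_k^a$ and $V_k^a$ for every $k\sim j$. So each generator also satisfies $\sum\nu_{k,a}V_k^a=\sum\nu'_aV_j^a$. Consequently
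$$\sum_{k,a}\nu_{k,a}P_j(V_k^a)=\sum_a\nu'_aP_j(V_j^a),$$
and this number is positive, at least $\rho\sum_a\nu'_a$, and at most $N!$. Dividing by it turns (12) into $z_j\le\pi\cdot z$, where $\pi$ is a probability vector with nonzero entries at least $\kappa=\rho/N!$.

At $z=Y$, the restriction of $P_j$ to $B_j$ satisfies the first group of inequalities in (11). By (10), it satisfies the second group within $\varepsilon/\rho$. Combining these with weights $(\nu,\nu')$ shows that $Y$ violates each $z_j\le\pi\cdot z$ by at most $\varepsilon/\rho^2$. Apply Lemma 10 to the inequalities for all $j$ together. We obtain $z$ with
$$Y-2r\varepsilon\rho^{-2}\kappa^{-2r}\le z\le Y$$
for which every system (11) is solvable. By Hoffman's bound, each has a solution $t_j$ within $2^{\operatorname{poly}}\varepsilon$ of the restriction of $P_j$. Let $p_j$ equal $t_j$ on $B_j$ and $P_j$ elsewhere. Put $\xi=\delta_1\rho/6$. All the bounds above depend only on the instance, so we can fix $\varepsilon$ of polynomial bit length such that
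$$e^{-\xi}Y\le z\le Y,\qquad e^{-\xi}P_j\le p_j\le e^{\xi}P_j .$$

Tilt $p_j$ by $\lambda$ on $B_j$ and normalize, obtaining $Q_j$. For $k\sim j$, system (11) gives $Q_j(U_k^a)/Q_j(V_k^a)\le\lambda z_k$, with equality when $k=j$.

Now let $k\not\sim j$. We claim that tilting $P_j$ by $\lambda$ on $B_j$ multiplies $P_j(U_k^a)/P_j(V_k^a)$ by at most $\lambda/(1+\delta_1\rho)$. If $U_k^a$ misses $B_j$, the factor is at most $1$, which suffices. Otherwise $B_k$ and $B_j$ concern different variables. Flipping the variable of $B_k$ then sends an atom of $U_k^aB_j$ to an atom of $V_k^aB_j$. So the denominator grows by a factor of at least $1+\delta_1\rho$, and the claim follows. As $e^{3\xi}\le1+\delta_1\rho$,
$$\frac{Q_j(U_k^a)}{Q_j(V_k^a)}\le\frac{e^{2\xi}\lambda Y_k}{1+\delta_1\rho}\le\lambda z_k .$$

The members of $K'$ also have odds at most $Y_k\le\lambda z_k$. On $K'\cup\{Q_j:j\in J\}$, all three numbers (1) for index $k$ therefore equal $\lambda z_k/(1+\lambda z_k)$. Finally, $e^{2\xi}\le\lambda$ gives $Q_j\in K_0^{\lambda^3}\subseteq K_0^{1+\delta}$. So this set is a $(\delta,0)$-model that contains $K'$. □

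Theorem 11 yields certified two-sided bounds on exact natural extensions, and these are tight for most widenings of the assessments. Fix events $D$ and $G\ne\emptyset$. Let $u(\lambda)$ be $\overline P(D|G)$ in the natural extension of $K_0^\lambda$ under the judgements, with $u(\lambda)=-1$ if that extension is empty.

**Corollary 12** *Take a binary instance and rationals $\Delta,\gamma\in(0,1)$. Let $m=\lceil2/\gamma^2\rceil$ and $\lambda_t=(1+\Delta/(2m))^t$, so that $\lambda_m\le1+\Delta$. Using Theorem 5, in time polynomial in the input, $1/\Delta$ and $1/\gamma$, one can compute intervals containing $u(\lambda_1),\dots,u(\lambda_m)$, of which at most a fraction $\gamma$ are longer than $\gamma$.*

**PROOF.** Theorems 9 and 11 apply with $K_0^{\lambda_t}$ in place of $K_0$. Indeed, it suffices to replace $\lambda$ by $\lambda_t\lambda$ in (4) and to describe $K(Y)$ with the auxiliary vector $\bar p$. Only constants change in the proofs. With $\delta=\Delta/(2m)$, we obtain numbers $o_t\in[u(\lambda_t),u(\lambda_{t+1})]$ for $0\le t\le m$. So $u(\lambda_t)\in[o_{t-1},o_t]$. The lengths of these intervals add up to at most $2$, so at most $2/\gamma\le\gamma m$ of them exceed $\gamma$. □

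## 5 Hardness properties

The games of Section 3 cannot be avoided: judgements of irrelevance can simulate any Shapley game.

**Theorem 13** *SHAPLEY reduces to EXTENSION by a polynomial-time Turing reduction. This holds with $\delta=1$, with assessments only of the form $P(\omega)\ge\rho$, and with judgements either of irrelevance or of independence. Together with Theorem 9, the two problems are polynomially equivalent.*

**PROOF.** We first express the game through a homogeneous map, and then express that map through events.

Replacing $\phi$ by $a\phi+b\sigma$, with $a>0$, changes $v$ into $av+b$. So we may assume $\sigma\le\phi\le2\sigma$, and then $1\le v\le2$. By binary search, and by renaming states, it suffices to distinguish
$$\text{(yes)}\ \ v_1\ge\tau+\gamma\qquad\text{from}\qquad\text{(no)}\ \ v_1\le\tau-\gamma,$$
for given rationals $\tau\in[1,2]$ and $\gamma\in(0,1]$. Define
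$$\Phi_s(y)=\operatorname{val}\Big(\phi_{sik}\,y_1/\tau+\sum_t\pi_{sikt}y_t\Big),\qquad g=\tfrac14\gamma\min\sigma_{sik}.$$
The map $\Phi$ is monotone and positively homogeneous, with coefficients in $[0,2]$. In the yes case $\Phi(v)\ge v+2g\ge(1+g)v$. In the no case $\Phi(v)\le v-2g\le(1-g)v$.

Round the coefficients down to multiples of $2^{-d}$. Here $d\ge1$ is polynomial and large enough that no coefficient loses more than a fraction $g/4$. Introduce *nodes* $(t,\ell)$ for each state $t$ and $0\le\ell\le d$. Give each node $s$ a matrix of lists of nodes $\Lambda_s(i,k)$, with repetitions allowed, and put
$$\Theta_s(y)=\operatorname{val}\Big(\sum_{t\in\Lambda_s(i,k)}y_t\Big).$$
For $\ell\ge1$, node $(t,\ell)$ has a $2\times2$ matrix with the single node $(t,\ell-1)$ in each diagonal entry and empty lists elsewhere. Thus $\Theta_{(t,\ell)}(y)=y_{(t,\ell-1)}/2$ for positive $y$. Node $(s,0)$ has the matrix of $\Phi_s$, with each rounded coefficient written as a sum of at most $d+2$ terms $2^{-\ell}$, and with $2^{-\ell}y_t$ represented by $(t,\ell)$. Every column contains a nonempty list. Put $h=g/(8d)$. We claim:

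- In the yes case, some $y$ with $4^{-d}\le y\le2$ has $\Theta(y)\ge(1+h)y$.
- In the no case, no strictly positive $y$ has $y\le e^h\Theta(y)$.

For the first claim, take $y_{(t,\ell)}=v_t((1-h)/2)^\ell$ and note that $(1-h)^d(1-g/4)(1+g)\ge1+h$. For the second, such a $y$ would have $y_{(t,\ell)}\le e^{\ell h}2^{-\ell}y_{(t,0)}$. With $R=\max_ty_{(t,0)}/v_t$, this gives $R\le e^{(d+1)h}(1-g)R<R$, a contradiction.

We now build the instance. For each node $s$ create these atoms:

- two atoms $a_s$ and $b_s$;
- an atom $o_{s,k}$ for each column $k$;
- an atom $q_{s,i,k}$ for each entry $(i,k)$;
- an atom $u_{s,i,k,t}$ for each occurrence of a node $t$ in $\Lambda_s(i,k)$.

Let $U_{s,k}$ consist of the atoms $u_{s,i,k,t}$ of column $k$. Let $V_{s,k}$ consist of $o_{s,k}$ and the atoms $q_{s,i,k}$ of that column. Let $U_s$ and $V_s$ be the unions over $k$. To *link* a pair $(U,V)$ to a node $t$ is to impose
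$$EIR\big(U\cup V,\ U\cup\{a_t\}\ \big|\ U\cup V\cup\{a_t,b_t\}\big).$$
Link $(U_s,V_s)$ and every $(U_{s,k},V_{s,k})$ to $s$. Link $(\{u_{s,i,k,t}\},\{q_{s,i,k'}\})$ to $t$ for *every* column $k'$. With $N$ the number of atoms, assess $P(\omega)\ge\rho$ for all $\omega$, and take
$$\rho=h\,16^{-d}/(8N^3),\qquad\delta=1,\qquad\varepsilon=h\rho^2/100 .$$

Consider the yes case, with $y$ as in the first claim. At each node, mix an optimal row strategy with the uniform one, giving weight $h/4$ to the latter. The resulting strategy $x_s$ earns at least $(1+h/2)y_s$ against every column. Give weight $y_s$ to $a_s$, weight $1$ to $b_s$, weight $x_{s,i}$ to $q_{s,i,k}$, and weight $x_{s,i}y_t$ to $u_{s,i,k,t}$. The weight $W$ of $U_{s,k}$ is then the payoff against column $k$. Give $o_{s,k}$ the weight $W/y_s-1\ge h/2$.

All weights lie between $h4^{-d}/(4N)$ and $2N4^d$, so their normalization $P$ is in $K_0$. Each pair linked to a node $t$ has $P(U)/P(V)=y_t=P(a_t)/P(b_t)$. So every judgement holds for $P$ as a stochastic independence, and hence in both directions. Thus $K_{0,0}\ne\emptyset$.

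Consider the no case, and suppose $K'$ is a $(1,\varepsilon)$-model. Every atom has probability at least $\rho/2$ on $K'$. On $[\rho/2,1-\rho/2]$ the log-odds function has derivative at most $4/\rho$. Put $\xi=4\varepsilon/\rho$ and $y_t=\max_{K'}P(a_t)/P(b_t)>0$. Each pair linked to $t$ then satisfies
$$e^{-\xi}y_t\le\max_{K'}P(U)/P(V)\le e^\xi y_t .$$
Fix a node $s$, and let $P\in K'$ maximize $P(U_s)/P(V_s)$. For each column $k$,
$$
\begin{aligned}
P(U_{s,k})&\ge e^{-\xi}y_sP(V_s)-e^\xi y_s\big(P(V_s)-P(V_{s,k})\big)\\
&\ge y_s\big(P(V_{s,k})-3\xi\big)\ \ge\ (1-6\xi/\rho)\,y_sP(V_{s,k}).
\end{aligned}
$$
Put $x_i=\min_{k'}P(q_{s,i,k'})>0$. Then $P(V_{s,k})\ge\sum_ix_i$ and $P(u_{s,i,k,t})\le e^\xi y_tx_i$. So, for every $k$,
$$(1-6\xi/\rho)\,y_s\sum_ix_i\le e^\xi\sum_ix_i\sum_{t\in\Lambda_s(i,k)}y_t .$$
Normalizing $x$ and using $\xi=h\rho/25$, we get $y_s\le e^h\Theta_s(y)$. This holds for all $s$, against the second claim. Hence $K_{1,\varepsilon}=\emptyset$, and it remains empty if the reversed judgements are added.

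Any solution of EXTENSION is therefore nonempty in the yes case and empty in the no case. □

Under *strong independence*, every extreme point of the credal set must satisfy all judgements as stochastic independences. The analogue of EXTENSION would thus have to separate the two cases below.

**Proposition 14** *For explicitly listed atomic events, all of positive lower probability, it is NP-hard to distinguish the following cases:*

1. *Some $P\in K_0$ has $P(B_j|H_j^1)=P(B_j|H_j^2)$ for all $j$.*
2. *No $P\in K_0^{1+1/200}$ has $|P(B_j|H_j^1)-P(B_j|H_j^2)|\le1/200$ for all $j$.*

**PROOF.** Take a formula in conjunctive normal form with three literals per clause. For each variable use a copy of Example 2 with parameter $x_i\in[1,2]$. All copies share the atom $b$, and each judgement is conditional on the four atoms of its copy. Give a positive literal the value $x_i$ and a negative literal the value $3-x_i$. For each clause, assess that its three values add up to at least $4$. Multiplication by $P(b)$ makes this linear. The set $K_0$ is nonempty, as we can take all $x_i=3/2$.

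A satisfying assignment, with $x_i=2$ for true and $x_i=1$ for false, gives case 1. Conversely, suppose case 2 fails. Then some $P\in K_0$ has all differences (2) at most $1/200+1/400<1/81$. Expression (2) is at least $1/81$ on $[4/3,5/3]$, so no $x_i$ lies in that interval. Each clause has a literal of value at least $4/3$, and hence above $5/3$. Declaring true the variables with $x_i>5/3$ satisfies the formula. □

The source of the contrast is visible in Lemma 6. Strong independence requires one measure to satisfy every equality. Under epistemic independence each equality may have its own measure, and these measures interact only through bounds.

## 6 Conclusion

For explicitly listed atomic events and conditioning events of positive lower probability, we have determined the complexity of inference under arbitrary judgements of epistemic independence among events, up to the tolerances of Definition 4. The problem is equivalent to approximating the values of Shapley games. By Theorem 5 it is then solvable in polynomial time, and no multilinear program is needed. For binary instances the judgements can be kept exact, and upper probabilities can be certified for most small widenings of the assessments.

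Some questions remain. We make no claim about exact inference with $\delta=\varepsilon=0$, or about conditioning on events of zero lower probability. Irrelevance to a variable with three or more values equates convex sets rather than intervals, and we do not know whether tilting reduces it to a finite game. Finally, we have not optimized the polynomials, and the practical performance of the procedure has yet to be tested.

## A Convergence of Walley's algorithm

In our notation, the algorithm described in [8] starts from $\mu_j^0=1$ and forms
$$W_t=\{P\in K_0:\ P(B_j|H_j^a)\le\mu_j^t\text{ for all }j\in J,\ a=1,2\}.$$
It takes $\mu_j^{t+1}$ to be the least of the numbers (1) over $W_t$. If some $W_t$ is empty, so are all later sets. The algorithm converges and has a guarantee polynomial in $1/\varepsilon$, but it has none polynomial in $\log(1/\varepsilon)$, even with $\delta=1$.

**Proposition 15** *Under the standing positivity assumption:*

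*(a) The sets $W_t$ decrease, and their intersection is $K_{0,0}$. For each $\varepsilon>0$, some $W_t$ with $t\le2r/\varepsilon$ is empty or a $(0,\varepsilon)$-model.*

*(b) For each $d\ge2$ there are an instance with $O(d)$ atoms and judgements, with numbers of $O(d)$ bits, and an $\varepsilon=2^{-O(d)}$, such that $K_{1,\varepsilon}=\emptyset$ but $W_t\ne\emptyset$ for all $t\le2^d/5$.*

**PROOF.** (a) If $W_t\neq\emptyset$, the numbers (1) over $W_t$ lie in $[\mu_j^{t+1},\mu_j^t]$. So the bounds and the sets decrease. If $\emptyset\ne K_{0,0}\subseteq W_t$, then $\mu_j^{t+1}\ge\mu_j$, and so $K_{0,0}\subseteq W_{t+1}$. Whenever $W_t$ is nonempty and not a $(0,\varepsilon)$-model, $\sum_j\mu_j^t$ drops by more than $\varepsilon$. As this sum starts at $2r$, the bound on $t$ follows. If all $W_t$ are nonempty, then by compactness so is their intersection, and the numbers (1) converge to those of the intersection. Since $\mu_j^t-\mu_j^{t+1}\to0$, the intersection is a $(0,0)$-model.

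(b) Apply the construction of Theorem 13 to the one-state map $\Phi(y)=(1-2^{-d})y=\sum_{\ell=1}^d2^{-\ell}y$, with $g=2^{-d}$ and with $\rho=2^{-d}/(2N)$. The argument for the no case holds for any positive $\rho$, so $K_{1,\varepsilon}=\emptyset$ for $\varepsilon=h\rho^2/100$.

Assign weights as in the yes case, using $y_\ell=2^{-\ell}$ for the node of level $\ell$ and uniform strategies, but give each $o_{s,k}$ the weight $2^{-d}$. All weights lie in $[2^{-d},1]$, so their normalization $P$ has $\{P\}^2\subseteq K_0=W_0$. In each judgement, the two conditional odds under $P$ differ by a factor of at most $(1+2^{-d})/(1-2^{-d})\le e^\zeta$, where $\zeta=3\cdot2^{-d}$.

Suppose $\{P\}^\lambda\subseteq W_t$ and $\lambda\ge e^\zeta$. Tilting $P$ by $\lambda$ on $B_j$ shows that the odds corresponding to $\mu_j^{t+1}$ are at least $\lambda e^{-\zeta}\max_aP(U_j^a)/P(V_j^a)$. Hence $\{P\}^{\lambda e^{-\zeta}}\subseteq W_{t+1}$. So $P\in W_t$ as long as $t\zeta\le\ln2$, which holds for $t\le2^d/5$. □
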